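# Extremality of the line for cyclically monotone subsamples and its application to non-parametric testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair two $n$-point clouds in $\mathbb R^d$ at random, and let $L_n$ be the largest number of pairs lying on the graph of one cyclically monotone map. For $d=1$ this is the length of the longest increasing subsequence of a random permutation. We show that the line is extremal: for every $n$, every $d$ and all clouds without ties, $L_n$ is stochastically dominated by its one-dimensional version. In fact, $L_n$ is bounded by an algebraic statistic which has exactly the one-dimensional law in every dimension. We then prove that the comparison is strict at leading order. For each $d\ge2$ there is $\kappa_d<2$ such that $\limsup L_n/\sqrt n\le\kappa_d$ almost surely, for independent samples from any two absolutely continuous laws. As an application we find the smallest distribution-free critical values of a multivariate Ulam test of independence. They do not depend on the dimension.

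**Contents.** 1 Introduction · 2 Monotone length of a random pairing · 3 Non-parametric testing · 4 Algorithm description · References · A Proofs · B Auxiliary results

## 1 Introduction

The study of monotone subsequences began with Erdős and Szekeres in the 1930s, and became a part of probability through the work of Ulam and Hammersley (see Romik (2015) for the history). Let $\ell_n$ be the length of the longest increasing subsequence of a uniform element of the symmetric group $\mathfrak S_n$. Logan and Shepp (1977) and Vershik and Kerov (1977) established that
$$\ell_n/\sqrt n\longrightarrow 2, \tag{1.1}$$
and Baik, Deift and Johansson (1999) identified the fluctuations. Since $\ell_n$ depends only on ranks, it gives a pivotal test of independence for real variables; see García and González-López (2014).

Multivariate versions of (1.1) usually rely on the coordinatewise order, as in Bollobás and Winkler (1988) and Linial and Simkin (2016). Ranks based on optimal transport suggest another notion of monotonicity; see Chernozhukov et al. (2017) and Deb and Sen (2023). Boeckel, Spokoiny and Suvorikova (2018) make it the defining property of their Brenier distribution function (BDF).

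**Definition 1.1 (Monotone length).** For $S=\{(x_i,y_i)\}_{i\le n}\subset\mathbb R^d\times\mathbb R^d$, the *weight* of $\pi\in\mathfrak S_n$ is
$$w(\pi)=\sum_{i=1}^n\langle x_i,y_{\pi(i)}\rangle .$$
The set $S$ is *cyclically monotone* (CM) if $w(\mathrm{id})\ge w(\pi)$ for all $\pi$. It is *generic* if $w$ is injective. Its *monotone length* $L(S)$ is the largest size of a CM subset. More generally, $L^{(j)}(S)$ is the largest size of a union of $j$ CM subsets.

Thus $L(S)$ is the size of the largest subsample on which the pairing $x_i\mapsto y_i$ is already the empirical BDF.

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with $\mu,\nu$ absolutely continuous, and put $L_n=L(\{(X_i,Y_i)\})$. The discrete polar factorisation of Boeckel et al. (2018, Theorem 2.2) splits this pairing into a CM map and a permutation. Their Lemma A.2 shows that the permutation is uniform. Consequently
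$$\mathbb P\bigl(k\text{ given pairs form a CM set}\bigr)=1/k!, \tag{1.2}$$
whatever $\mu$, $\nu$ and $d$ are. The expected number of CM subsamples of each size is therefore the same as on the line, which gives $L_n\le(e+o(1))\sqrt n$ with high probability.

This raises a question that we have not found in the literature. *Is $L_n$ itself pivotal? If not, which distributions make it largest, and does the constant $2$ in (1.1) survive?*

Theorem 2.1 shows that the line makes $L_n$ largest, at every sample size. Theorem 2.2 explains this by a pivotal quantity lying above $L_n$. Theorem 2.4 shows that the constant $2$ is lost in every dimension $d\ge2$. Section 3 draws the consequences for testing, Section 4 describes the procedure, and the proofs are in the Appendix.

Several ideas are borrowed. Counting leading terms against the Schensted correspondence goes back to the work of Sturmfels (1990) on determinantal ideals. The spaces of low-degree functions on $\mathfrak S_n$ are described in Ellis, Friedgut and Pilpel (2011). The closest work is Rhoades (2023), who relates these spaces to $\ell_n$ through a term order adapted to the ordering of the line. Here the order comes from an arbitrary transport problem. The strict inequality uses a local modification argument in the tradition of Aizenman and Grimmett (1991) and van den Berg and Kesten (1993). The passage to general densities adapts the localisation of Deuschel and Zeitouni (1995), and the volume bound used there is the calibration inequality of Kim, McCann and Warren (2010).

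## 2 Monotone length of a random pairing

For $\sigma\in\mathfrak S_n$ write $S_\sigma=\{(x_i,y_{\sigma(i)})\}_{i\le n}$. Let $\ell^{(j)}_n$ be the largest size of a union of $j$ increasing subsequences of a uniform permutation.

**Theorem 2.1 (Extremality of the line).** *Let $S$ be a generic set of size $n$ and let $\sigma$ be uniform on $\mathfrak S_n$. For all $j\ge1$ and $1\le k\le n$,*
$$\mathbb P\bigl(L^{(j)}(S_\sigma)\ge k\bigr)\le\mathbb P\bigl(\ell_n^{(j)}\ge k\bigr).$$

To describe what is lost in this inequality, we call a product of $r$ indicators $\mathbb I\{\pi(i)=j\}$ a *monomial of degree $r$*. A function on $\mathfrak S_n$ has degree at most $r$ if it is a linear combination of monomials of degree at most $r$.

**Definition 2.1 (Algebraic length).** A *certificate* for $S$ is a function $h:\mathfrak S_n\to\mathbb R$ such that $h(\mathrm{id})\ne0$, and $h(\pi)=0$ whenever $w(\pi)>w(\mathrm{id})$. The *algebraic length* $\Lambda(S)$ is $n$ minus the least degree of a certificate.

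The monomial $\prod_{i\notin I}\mathbb I\{\pi(i)=i\}$ is a certificate exactly when the points indexed by $I$ form a CM set. Hence $L(S)\le\Lambda(S)$.

**Theorem 2.2 (Pivotality of the algebraic length).** *In the setting of Theorem 2.1, $\Lambda(S_\sigma)$ has the same law as $\ell_n$.*

Both theorems remain true, with the same proofs, if $\langle x_i,y_j\rangle$ is replaced by any real matrix for which $w$ is injective. They apply in particular when the $y_j$ form a deterministic reference grid. For independent samples we obtain the following.

**Proposition 2.3.** *Let $\mu,\nu$ be absolutely continuous probability measures on $\mathbb R^d$.*

*(a) $\mathbb P(L_n\ge k)\le\mathbb P(\ell_n\ge k)$ for all $k$. For each $d$ and $\nu$, the supremum of the left side over $\mu$ equals the right side.*

*(b) If $d\ge2$, the inequality is strict for every $2\le k\le n-1$.*

*(c) $\sqrt n-1\le\mathbb EL_n\le2\sqrt n$.*

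The events used to prove (b) are very rare, and by (a) the one-dimensional law can be approached in every dimension. One might therefore expect the difference to disappear on the scale $\sqrt n$. It does not.

**Theorem 2.4 (Dimension gap).** *For every $d\ge2$ there is $\kappa_d<2$ such that, for all absolutely continuous probability measures $\mu,\nu$ on $\mathbb R^d$,*
$$\limsup_{n\to\infty}\frac{\mathbb EL_n}{\sqrt n}\le\kappa_d,\qquad \limsup_{n\to\infty}\frac{L_n}{\sqrt n}\le\kappa_d\quad a.s.$$

No assumption on moments, supports or smoothness is needed. The gap comes from rotations: a suitably rotated triangle has $L=1$ and $\Lambda=2$. We show that such triangles raise $\Lambda$ above $L$ at order $\sqrt n$ places simultaneously. The resulting lower bound on $2-\kappa_d$ is extremely small and depends on $d$. We do not determine the best $\kappa_d$.

## 3 Non-parametric testing

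Let $(X_i,Y_i)$, $i\le n$, be i.i.d. pairs with unknown absolutely continuous marginals. We test
$$H_0:\ X\text{ and }Y\text{ are independent},\qquad H_1:\ \mathbb P\bigl(Y=F(X)\bigr)\ge\varepsilon\ \text{ for some CM map }F.$$
Under $H_1$ a small fraction of the pairs is linked by an unknown map, such as a BDF, and the other pairs are arbitrary.

### Test statistic

For $\alpha\in(0,1)$, reject $H_0$ if $L_n>z^n_\alpha$, where
$$z_\alpha^n=\min\{z\in\mathbb N:\ \mathbb P(\ell_n>z)\le\alpha\}.$$

**Theorem 3.1 (Errors of both types).** *In every dimension, $z^n_\alpha$ is the smallest integer critical value giving level $\alpha$ over all of $H_0$. It satisfies*
$$z^n_\alpha=2\sqrt n+(q_{1-\alpha}+o(1))\,n^{1/6},$$
*where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of the GUE Tracy–Widom law. If $n\varepsilon>z^n_\alpha$, the type II error is at most $\exp\bigl(-(n\varepsilon-z^n_\alpha)^2/(2n\varepsilon)\bigr)$.*

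For $d\ge2$, pointwise and uniform calibration differ at leading order. Take $\kappa_d<\kappa<2$ and reject when $L_n>\kappa\sqrt n$. By Theorem 2.4, the type I error tends to $0$ under every fixed null law. By Proposition 2.3(a) and (1.1), its supremum over $H_0$ tends to $1$.

## 4 Algorithm description

**Algorithm 1.** *Data:* the $n$ pairs and a level $\alpha$. *Result:* accept or reject $H_0$.

1. Compute $z^n_\alpha$ from the law of $\ell_n$ given in Lemma B.2.
2. Search, by any method, for a large CM subsample.
3. Verify that it is CM by solving one assignment problem.
4. Reject $H_0$ if it has more than $z^n_\alpha$ points.

The level is guaranteed however the search is tuned to the data, since its output never exceeds $L_n$. The type II bound refers to an exact search. We do not claim an efficient exact algorithm, and we report no numerical experiments.

## References

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* 63.

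Baik, J., Deift, P. and Johansson, K. (1999). On the distribution of the length of the longest increasing subsequence of random permutations. *J. Amer. Math. Soc.* 12.

van den Berg, J. and Kesten, H. (1993). Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.* 3.

Boeckel, M., Spokoiny, V. and Suvorikova, A. (2018). Multivariate Brenier cumulative distribution functions and their application to non-parametric testing. arXiv:1809.04090.

Bollobás, B. and Winkler, P. (1988). The longest chain among random points in Euclidean space. *Proc. Amer. Math. Soc.* 103.

Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* 16.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* 118.

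Deuschel, J.-D. and Zeitouni, O. (1995). Limiting curves for i.i.d. records. *Ann. Probab.* 23.

Ellis, D., Friedgut, E. and Pilpel, H. (2011). Intersecting families of permutations. *J. Amer. Math. Soc.* 24.

García, J. E. and González-López, V. A. (2014). Independence tests for continuous random variables based on the longest increasing subsequence. *J. Multivariate Anal.* 127.

Greene, C. (1974). An extension of Schensted's theorem. *Adv. Math.* 14.

Kim, Y.-H., McCann, R. J. and Warren, M. (2010). Pseudo-Riemannian geometry calibrates optimal transportation. *Math. Res. Lett.* 17.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Linial, N. and Simkin, M. (2016). Monotone subsequences in high-dimensional permutations. arXiv:1602.02719.

Logan, B. F. and Shepp, L. A. (1977). A variational problem for random Young tableaux. *Adv. Math.* 26.

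Rhoades, B. (2023). Increasing subsequences, matrix loci, and Viennot shadows. arXiv:2306.08718.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Romik, D. (2015). *The Surprising Mathematics of Longest Increasing Subsequences.* Cambridge University Press.

Sagan, B. E. (2001). *The Symmetric Group*, 2nd ed. Springer.

Saks, S. (1937). *Theory of the Integral*, 2nd ed. Monografie Matematyczne.

Sturmfels, B. (1990). Gröbner bases and Stanley decompositions of determinantal rings. *Math. Z.* 205.

Vershik, A. M. and Kerov, S. V. (1977). Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. *Soviet Math. Dokl.* 18.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer.

## Appendix A: Proofs

*Potentials* for a finite set of pairs are numbers $a_i,b_i$ with $a_i+b_i=\langle x_i,y_i\rangle$. We write
$$D_{ij}=a_i+b_j-\langle x_i,y_j\rangle,\qquad\text{so that}\qquad w(\mathrm{id})-w(\pi)=\sum_iD_{i\pi(i)}. \tag{A.1}$$
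Potentials are *feasible* if all $D_{ij}\ge0$. Feasible potentials exist exactly for CM sets (Lemma B.1).

Translations and positive dilations preserve the order of the weights, and hence $L$ and $\Lambda$. When the origin is moved to $(x^0,y^0)$, we replace $a_i$ and $b_j$ by
$$a_i-\langle x_i,y^0\rangle+C\qquad\text{and}\qquad b_j-\langle x^0,y_j-y^0\rangle-C.$$
This leaves all $D_{ij}$ unchanged, and the constant $C$ is free.

### A.1 Proof of Theorems 2.1 and 2.2

The *leader* of a nonzero function on $\mathfrak S_n$ is the heaviest permutation in its support. By Gaussian elimination, the nonzero elements of a linear space $V$ of such functions have exactly $\dim V$ distinct leaders.

Consider the subgroups $H=\mathfrak S_{I_1}\times\dots\times\mathfrak S_{I_j}$, where $I_1,\dots,I_j\subset\{1,\dots,n\}$ are disjoint, possibly empty, and of total size $k$. Let $V_{j,k}$ be the span of the indicators of all cosets $gH$ of all these subgroups. The family of subgroups is closed under conjugation, so $V_{j,k}$ is a two-sided ideal of the group algebra.

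We compute its dimension by Lemma B.2. Each $H$ is a Young subgroup whose $j$ largest blocks have total size at least $k$. So every partition $\lambda$ occurring in $V_{j,k}$ satisfies $\lambda_1+\dots+\lambda_j\ge k$. Conversely, given such a $\lambda$, choose $|I_r|\le\lambda_r$ with total size $k$. The block sizes of $H$ then refine $\lambda$ and are dominated by it, so $\lambda$ occurs. Hence
$$\dim V_{j,k}=\sum_{\lambda_1+\dots+\lambda_j\ge k}(f^\lambda)^2=n!\,\mathbb P\bigl(\ell^{(j)}_n\ge k\bigr). \tag{A.2}$$

The weight of $\pi$ for the set $S_\sigma$ is $w(\sigma\pi)$. If $L^{(j)}(S_\sigma)\ge k$, then $S_\sigma$ contains $j$ disjoint CM sets of total size $k$. For the corresponding $H$, the heaviest element of $\sigma H$ is $\sigma$. Thus $\sigma$ is a leader in $V_{j,k}$, and (A.2) proves Theorem 2.1.

The coset $g\mathfrak S_I$ consists of the permutations that agree with $g$ outside $I$. Therefore $V_{1,k}$ is the space of functions of degree at most $n-k$. This space is invariant under left translation, so $\Lambda(S_\sigma)\ge k$ holds *if and only if* $\sigma$ is a leader in $V_{1,k}$. Now (A.2) proves Theorem 2.2. ∎

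### A.2 Twisted triples

Three pairs indexed by $p,q,r$ form a *twisted triple* if each of their three transpositions strictly increases the weight, while the cycle $\tau:p\mapsto q\mapsto r\mapsto p$ strictly decreases it. A CM set contains at most one point of a twisted triple.

Twisted triples exist when $d\ge2$. In $\mathbb R^2=\mathbb C$, take $x_k=e^{2\pi ik/3}$ and $y_k=e^{7\pi i/12}x_k$ for $k=0,1,2$. For $k\ne l$,
$$\langle x_k-x_l,y_k-y_l\rangle=3\cos\tfrac{7\pi}{12}<0,\qquad w(\tau)=3\cos\tfrac{5\pi}{4}<3\cos\tfrac{7\pi}{12}=w(\mathrm{id}).$$
The condition is open and invariant under translations and dilations, so every ball of $\mathbb R^{2d}$ contains such triples. They reflect the familiar fact that the $2\times2$ minors of a $3\times3$ matrix are not a Gröbner basis for every term order.

**Lemma A.1 (Each twisted triple counts twice).** *Let $P$ be a finite set of pairs, and let $B\subset P$ be a disjoint union of $s$ single points and $t$ twisted triples. Suppose that there are $\gamma>0$ and potentials on $B$ such that:*

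- *$D_{ij}\ge0$ whenever $i$ is a single point;*
- *if $i$ lies in a triple $T$, then $D_{ij}\ge-\gamma$ for $j\in T$ and $D_{ij}\ge2\gamma$ for $j\in B\setminus T$.*

*Then $\Lambda(P)\ge s+2t$.*

*Proof.* Put
$$h(\pi)=\prod_{i\notin B}\mathbb I\{\pi(i)=i\}\prod_{\text{triples }(p,q,r)}\bigl(\mathbb I\{\pi(p)=p\}-\mathbb I\{\pi(q)=r\}\bigr).$$
Then $h(\mathrm{id})=1$, and $h$ has degree at most $|P|-s-2t$.

Suppose that $h(\pi)\ne0$. Then $\pi$ fixes every point outside $B$, so $w(\mathrm{id})-w(\pi)=\sum_{i\in B}D_{i\pi(i)}$. Single points contribute nonnegative terms. A triple which is not $\pi$-invariant contributes at least $2\gamma-\gamma-\gamma=0$. On an invariant triple, the corresponding factor of $h$ is nonzero only if $\pi$ acts as the identity or as $\tau$, and both contribute a nonnegative amount. Hence $w(\pi)\le w(\mathrm{id})$, and $h$ is a certificate. ∎

### A.3 Proof of Proposition 2.3

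**(a)** The sample $S=\{(X_i,Y_i)\}$ is almost surely generic, and $S_\sigma$ has the law of $S$ for every $\sigma$. By Theorem 2.2, $\Lambda(S)$ has the law of $\ell_n$. Since $L\le\Lambda$, the inequality follows.

Now multiply all coordinates of the $X_i$ except the first by $\eta>0$. As $\eta\to0$, the order of the $n!$ weights almost surely becomes the order given by the first coordinates alone. So the law of $L_n$ tends to that of $\ell_n$.

**(b)** It suffices to show that $\mathbb P(L(S)<k\le\Lambda(S))>0$. Take the points $(ie_1,-ie_1)$ for $1\le i\le n-k-1$, together with a twisted triple so close to the origin that any two of these points strictly violate monotonicity. Shrink this cluster towards the origin, and add the single points $(ie_1,ie_1)$ for $1\le i\le k-2$.

The resulting $n$ points have $L\le k-1$. If the cluster is small enough, Lemma A.1 applies to the triple and the $k-2$ single points, with $a_i=b_i=\langle x_i,y_i\rangle/2$ and $\gamma=1/8$. It gives $\Lambda\ge k$.

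Both conclusions hold on an open set of configurations, and on all its translates and dilates. A small enough copy of this open set, placed at a density point of the set where the density of $\mu\otimes\nu$ is positive, has positive probability.

**(c)** The upper bound follows from (a) and Lemma B.3.

For the lower bound, let $\Pi$ be a Poisson process of intensity $v\,\mu\otimes\nu$. Let $N=|\Pi|$, and let $\mathcal M$ be the event that $\Pi$ is CM. This event is decreasing and $L$ is increasing, so the Harris inequality gives
$$\mathbb EL(\Pi)\ge\mathbb E[L(\Pi)\mid\mathcal M]=\mathbb E[N\mid \mathcal M]=:u.$$
By (1.2), $\mathbb P(N=k\mid\mathcal M)$ is proportional to $v^k/k!^2$. Hence $u=v\,\mathbb E[(N+1)^{-1}\mid\mathcal M]\ge v/(u+1)$, and so $u\ge\sqrt v-1/2$. Combining this with $\mathbb E\Lambda(\Pi)\le2\mathbb E\sqrt N$, we obtain
$$\sqrt v-\tfrac12\le\mathbb EL(\Pi)\le\mathbb E\Lambda(\Pi)\le2\sqrt v. \tag{A.3}$$

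The sequence $\mathbb EL_k$ is nondecreasing. Deleting a random point shows that $\mathbb EL_k/k$ is nonincreasing. Taking $v=n$, we get
$$\sqrt n-\tfrac12\le\mathbb EL_n\Bigl(1+\frac{\mathbb E(N-n)_+}{n}\Bigr)\le\mathbb EL_n\Bigl(1+\frac1{2\sqrt n}\Bigr),$$
which implies $\mathbb EL_n\ge\sqrt n-1$. ∎

### A.4 Proof of the dimension gap

Let $R$ be a large integer and let $\Pi$ be a Poisson process of unit intensity on $[0,R)^d\times[0,R)^d$. Divide this box into half-open unit cubes, called *cells*.

Given integers $K$ and $K'$, call a cell $W$ *receptive* for a finite set $P$ if $|P\cap W|\le K'$ and
$$L(P\cup G)\ge L(P)+L(G)-K\qquad\text{for every finite }G\subset W. \tag{A.4}$$
This condition on $P$ is semialgebraic, hence measurable. Taking $G=P\cap W$ shows that a receptive cell satisfies
$$L(P\cap W)\le K. \tag{A.5}$$

We first show that receptive cells are plentiful. We then construct a configuration which separates $\Lambda$ from $L$ when it is placed in such a cell.

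**Lemma A.2 (Receptive cells).** *There are $K,K'$, depending only on $d$, such that for all large $R$ the expected number of cells receptive for $\Pi$ is at least $R^d/(2K)$.*

*Proof.* **Step 1: CM sets are spread out.** By (1.2), for Borel sets $A,A'\subset[0,R)^d$,
$$\mathbb P\bigl(L(\Pi\cap(A\times A'))\ge k\bigr)\le\frac{(|A||A'|)^k}{k!^2}\le\Bigl(\frac{e^2|A||A'|}{k^2}\Bigr)^k.$$
Define $\delta$ by $64e^2\delta=2^{-16}$. Outside an event of probability exponentially small in $R^d$, the following hold.

- (E1) $L(\Pi)\le3R^d$.
- (E2) If $A\subset[0,R)^d$ is a union of at most $\delta R^d$ unit lattice cubes, then every CM subset of $\Pi$ has at most $R^d/8$ points with $x\in A$, and at most $R^d/8$ points with $y\in A$.

For (E2), take $k=\lceil R^d/8\rceil$ and sum over at most $2^{R^d}$ sets $A$ and over the two projections. The total is at most $2\cdot2^{R^d}2^{-2R^d}$.

Assume (E1) and (E2). Fix a largest CM subset $S\subset\Pi$, with feasible potentials.

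**Step 2: growth of the potentials.** The function $\varphi(x)=\max_j(\langle x,y_j\rangle-b_j)$ is convex, with $\varphi(x_i)=a_i$ and $y_i\in\partial\varphi(x_i)$. All its subgradients lie in $[0,R]^d$. For $z\in\{0,\dots,R-1\}^d$ put
$$\omega(z)=\sum_{k=1}^d\bigl[\varphi(z+3de_k)+\varphi(z-3de_k)-2\varphi(z)\bigr]\ge0.$$
The increments $\varphi(z+3de_k)-\varphi(z)$ lie in $[0,3dR]$. Telescoping along lattice lines gives $\sum_z\omega(z)\le9d^3R^d$.

Set $M=36d^3/\delta$, and call the cube $z+[0,1)^d$ *steep* if $2\omega(z)>M$. At most $\delta R^d/2$ cubes are steep.

Subtract from $\varphi$ a supporting affine function at $z$. The difference lies in $[0,\omega(z)]$ on the convex hull of the points $z\pm3de_k$, and this hull contains the ball of radius $3\sqrt d$ around $z$. Let $(x_0,y_0)\in S$, with $x_0$ in a cube that is not steep. For $|u|\le\sqrt d+1$ it follows that
$$\varphi(x_0+u)-a_0-\langle u,y_0\rangle\le\varphi(x_0+u)+\varphi(x_0-u)-2\varphi(x_0)\le M.$$
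Insert $\varphi(x_0+u)\ge\langle x_0+u,y_j\rangle-b_j$ and optimise over $u$. This gives
$$D_{0j}\ge(\sqrt d+1)|y_j-y_0|-M\qquad\text{for all }j\in S. \tag{A.6}$$
Define steep cubes in the $y$-space symmetrically. If $y_0$ lies in none of them, then
$$D_{j0}\ge(\sqrt d+1)|x_j-x_0|-M\qquad\text{for all }j\in S. \tag{A.7}$$

Call a unit cube of the $x$-space *crowded* if more than $K/2$ of the points $x_j$, $j\in S$, lie within distance $M+2d$ of it. Each point is this close to a bounded number of cubes. So by (E1) we can fix $K=K(d)$ such that at most $\delta R^d/2$ cubes are crowded. The same applies in the $y$-space.

Call a point of $S$ *good* if neither of its coordinates lies in a steep or crowded cube. By (E2), at least $L(\Pi)-R^d/4$ points are good. A cell contains at most $K$ good points.

**Step 3: insertion.** We show that the cell $W$ of a good point $(x_0,y_0)$ satisfies (A.4). Move the origin to this point and normalise $a_0=b_0=0$. Then $a_j=D_{j0}$ and $b_j=D_{0j}$. Put
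$$S_0=\{j\in S:\ |x_j|>M+2d\ \text{ and }\ |y_j|>M+2d\}.$$
This set is disjoint from $W$, and $|S_0|\ge L(\Pi)-K$.

Let $G'\subset W$ be a nonempty finite CM set. Its points satisfy $|x_c|,|y_c|\le\sqrt d$. Choose feasible potentials on $G'$ with $a=0$ at one of its points. Feasibility against that point gives $a_c,b_c\ge-2d$ for all $c\in G'$. By (A.6) and (A.7), for $j\in S_0$,
$$D_{jc}\ge|x_j|-M-2d>0,\qquad D_{cj}\ge|y_j|-M-2d>0.$$
Thus $S_0\cup G'$ is CM. Taking for $G'$ a largest CM subset of $G$ proves (A.4).

**Step 4: occupancy.** Let $p=\mathbb P(\mathrm{Poisson}(1)\ge K')$ and $k=\lceil R^d/(8K)\rceil$. Consider the CM subsets of $\Pi$ with $k$ points in distinct cells, each of which holds at least $K'$ further points. By the Mecke formula and (1.2), their expected number is at most
$$\frac{R^{2dk}p^k}{k!^2}\le(64e^2K^2p)^k.$$
Fix $K'$ so that $64e^2K^2p\le1/2$. Outside another exponentially unlikely event, $S$ then meets at most $R^d/(8K)$ cells holding more than $K'$ points.

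Outside all the exceptional events, there are therefore at least $(L(\Pi)-3R^d/8)/K$ receptive cells. Since $L(\Pi)\le|\Pi|$, the Cauchy–Schwarz inequality shows that the exceptional events contribute $o(1)$ to $\mathbb EL(\Pi)$. Finally, $\mathbb EL(\Pi)\ge R^d-1/2$ by (A.3). ∎

A single twisted triple in a receptive cell would not be enough, because Lemma A.1 needs potentials that work for all triples at once. We therefore surround many triples by a sphere of points which shields them from the rest of the sample.

**Lemma A.3 (Shielded triples).** *Let $d\ge2$ and fix $K,K'$. There are an integer $m$ and a nonempty open set $\mathcal G$ of $m$-tuples of distinct points of the unit cell, depending only on $d$ and $K$, with the following property. Call a cell $W$ marked for a finite set $P$ if $P$ contains a tuple $G$ from the translate of $\mathcal G$ to $W$ such that $W$ is receptive for $P\setminus G$. Then*
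$$\Lambda(P)\ge L(P)+\#\{\text{marked cells}\}.$$

*Proof.* **Step 1: construction.** Dilate so that cells have side $30$, and put the origin at the centre of a cell.

Choose a finite subset $\Theta$ of the unit sphere of $\mathbb R^d$ with more than $K$ points within distance $10^{-3}$ of every point of the sphere. Let $t=|\Theta|+K+1$. Choose distinct $z_1,\dots,z_t\in\mathbb R^d$ of norm less than $0.005$. Fix $0<\gamma<0.05$ with $4\gamma<\min_{k\ne l}|z_k-z_l|^2$.

A tuple in $\mathcal G$ has $m=|\Theta|+3t$ points:

- for each $\theta\in\Theta$, one *guard* $(x_\theta,y_\theta)$ at distance less than $\eta$ from $(\theta,\theta)$;
- for each $k\le t$, a twisted triple of *core points* at distance less than $\eta$ from $(z_k,z_k)$.

Give each core point the potentials $a_c=b_c=\langle x_c,y_c\rangle/2$. We choose $\eta\le10^{-7}$ so small that these $\eta$-balls are disjoint and the following hold.

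- (G1) All the guards, together with one point from each triple, form a CM set. Hence $L(G)=|\Theta|+t$.
- (G2) $D_{cc'}\ge-\gamma$ within a triple, and $D_{cc'}\ge2\gamma$ between different triples.

Condition (G1) can be met because, for distinct points of the form $(v,v)$, the identity is the unique heaviest permutation. Condition (G2) can be met because $D_{cc'}\to|z_k-z_l|^2/2$ as $\eta\to0$, for $c$ in the $k$-th triple and $c'$ in the $l$-th.

**Step 2: a largest CM set uses most guards.** Fix one largest CM subset $S\subset P$, with feasible potentials. Let $W$ be a marked cell, with tuple $G$. By (A.4),
$$|S|\ge L(P\setminus G)+|\Theta|+t-K.$$
Since $|S\setminus G|\le L(P\setminus G)$, we get $|S\cap G|\ge|\Theta|+t-K$. At most $t$ of these points are core points. So $S$ contains all but at most $K$ of the guards; we call the guards in $S$ *active*. By (A.5), applied to $P\setminus G$, we also have
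$$|S\cap W|\le|\Theta|+t+K=2t-1. \tag{A.8}$$

**Step 3: shielding.** Use coordinates centred in $W$. Every point of the unit sphere is within $10^{-3}$ of the label $\theta$ of an active guard.

Since $d\ge2$, any two labels are joined by an arc of length at most $\pi$ on the sphere. Hence any two active guards are joined by a chain of $1000$ steps through active guards, with $|\theta-\theta'|<0.006$ at each step. For such a step, $D_{\theta\theta'}\ge0$ gives
$$a_{\theta'}-a_\theta\le\langle x_{\theta'}-x_\theta,y_{\theta'}\rangle\le\tfrac12|\theta-\theta'|^2+3\eta<2\cdot10^{-5}.$$
So the values $a_\theta$ of the active guards differ by at most $0.02$. Choose the free constant so that one of them equals $1/2$. Then $a_\theta,b_\theta\le0.6$ for all active guards. In these coordinates and with this normalisation, give the core points of $W$ the potentials of Step 1.

*Claim.* Let $j$ be any point outside $W$, equipped with potentials such that $D_{j\theta}\ge0$ and $D_{\theta j}\ge0$ for all active guards of $W$. Then $D_{jc}\ge0.1$ and $D_{cj}\ge0.1$ for every core point $c$ of $W$.

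To prove this, use active guards nearly parallel to $x_j$ and to $y_j$. They give
$$a_j\ge0.9|x_j|-0.6,\qquad b_j\ge0.9|y_j|-0.6.$$
If $|x_j|<0.8$, then
$$0.8|y_j|\ge\langle x_j,y_j\rangle=a_j+b_j\ge0.9|y_j|-1.2.$$
This forces $|y_j|\le12$, so $j$ lies in $W$, a contradiction. Hence $|x_j|\ge0.8$, and by symmetry $|y_j|\ge0.8$. Core points satisfy $|x_c|,|y_c|\le0.01$. Therefore
$$D_{jc}\ge0.89|x_j|-0.61\ge0.1,\qquad D_{cj}\ge0.89|y_j|-0.61\ge0.1,$$
which proves the claim.

**Step 4: conclusion.** Carry out Step 3 in every marked cell, and transform the core potentials back to the original coordinates and normalisation. This extends the potentials of $S$ outside the cores to all core points, and the quantities $D_{ij}$ are unaffected by the transformation.

The claim for $W$ applies to every $j\in S\setminus W$, with its original potentials. It also applies to every core point $c'$ of another marked cell $W'$. Indeed, the active guards of $W$ belong to $S\setminus W'$, so the claim for $W'$ gives $D_{c'\theta},D_{\theta c'}\ge0.1$.

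Let $B$ consist of the points of $S$ outside the marked cells, taken as single points, and all core triples of all marked cells. Feasibility on $S$, the claim and (G2) give the hypotheses of Lemma A.1. By (A.8), each marked cell removes at most $2t-1$ points of $S$, and its triples contribute $2t$. ∎

Let $m_d(v)$ be the mean monotone length of a homogeneous Poisson process of total mass $v$ on $[0,1]^{2d}$. Define
$$\kappa_d=\limsup_{v\to\infty}m_d(v)/\sqrt v .$$

**Lemma A.4 (Reduction to the cube).** *Let $f,g$ be probability densities on $\mathbb R^d$, and let $\Pi_v$ be a Poisson process of intensity $v\,f\otimes g$. Then $\limsup_{v\to\infty}\mathbb EL(\Pi_v)/\sqrt v\le\kappa_d$.*

*Proof.* The function $L$ is increasing and subadditive under unions. For any probability densities $f',g'$,
$$f\otimes g\le f'\otimes g'+|f-f'|\otimes g+f'\otimes|g-g'|.$$
By (A.3), the last two terms contribute at most $2\sqrt v\,\bigl(\|f-f'\|_1^{1/2}+\|g-g'\|_1^{1/2}\bigr)$ to the mean length. We may therefore assume that $f$ and $g$ are continuous and supported in an open ball $B_\rho$ centred at the origin.

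Let $\mathcal C$ be the set of convex $\rho$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. It is compact under locally uniform convergence. Every CM subset of $\Pi_v$ lies in the graph of $\partial\varphi$ for some $\varphi\in\mathcal C$.

Fix $\varepsilon>0$ and $\Phi\in\mathcal C$, and put
$$J=\bigl(f\cdot g(\nabla\Phi)\cdot\det \nabla^2\Phi\bigr)^{1/2}.$$
Lemma B.6 and the Cauchy–Schwarz inequality give $\int J\le1$.

Let $x\in B_\rho$ be a Lebesgue point of $J$ at which the expansion of Lemma B.6 holds. Let $Q$ be the cube $[-1,1]^d$ in an orthonormal eigenbasis of $\nabla^2\Phi(x)$. For $\eta,r>0$ put
$$A=\nabla^2\Phi(x)+\eta I,\qquad E=x+rA^{-1/2}Q,\qquad E'=\nabla\Phi(x)+rA^{1/2}Q.$$
Then $\nabla^2\Phi(x)A^{-1/2}Q\subset\operatorname{int}(A^{1/2}Q)$ and $|E'|=|E|\det A$. Choose $\eta=\eta(x)$ small. For all sufficiently small $r$ we then have $E\subset B_\rho$ and
$$\partial\Phi(E)\subset\operatorname{int}E',\qquad\Bigl(\sup_Ef\,\sup_{E'}g\;|E||E'|\Bigr)^{1/2}\le\int_E(J+\varepsilon). \tag{A.9}$$

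Apply Vitali's covering theorem, in the form that lets the shape depend on the point (Saks (1937), Chapter IV, §3). It gives finitely many disjoint such sets $E_k$ whose complement $Z$ satisfies $\int_Zf\le\varepsilon^2$.

Limits of subgradients are subgradients of the limit, so the inclusions $\partial\varphi(E_k)\subset\operatorname{int}E_k'$ hold for all $\varphi$ in a neighbourhood of $\Phi$ in $\mathcal C$. For these $\varphi$, the number of points of $\Pi_v$ on the graph of $\partial\varphi$ is at most
$$U_\Phi=L\bigl(\Pi_v\cap(Z\times\mathbb R^d)\bigr)+\sum_kL\bigl(\Pi_v\cap(E_k\times E_k')\bigr).$$

The map $(x,y)\mapsto(A^{1/2}x,A^{-1/2}y)$ preserves weights. Followed by a common rotation of both coordinates, a dilation and a translation, it sends $E\times E'$ onto $[0,1]^{2d}$. So (A.3) and (A.9) give
$$\limsup_{v\to\infty}\mathbb EU_\Phi/\sqrt v\le2\varepsilon+\kappa_d(1+\varepsilon|B_\rho|).$$

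Finitely many of the neighbourhoods cover $\mathcal C$, and $L(\Pi_v)$ is at most the maximum of the corresponding variables $U_\Phi$. By Lemma B.4, each of them has standard deviation $O(v^{1/4})$. The same asymptotic bound therefore holds for the mean of their maximum. Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.4.* Take $K,K'$ from Lemma A.2 and $m,\mathcal G$ from Lemma A.3. Count the pairs $(W,G)$ in which the tuple $G$ witnesses that $W$ is marked for $\Pi$. By the Mecke formula, their expected number is
$$|\mathcal G|\sum_W\mathbb P(W\text{ is receptive for }\Pi)\ge\frac{|\mathcal G|\,R^d}{2K},$$
where $|\mathcal G|>0$ is the Lebesgue measure of $\mathcal G$.

A marked cell holds at most $K'+m$ points, so it has at most $(K'+m)^m$ witnesses. Lemma A.3 and (A.3) now give, for all large integers $R$,
$$m_d(R^{2d})=\mathbb EL(\Pi)\le\mathbb E\Lambda(\Pi)-\varepsilon_dR^d\le(2-\varepsilon_d)R^d,\qquad\varepsilon_d=\frac{|\mathcal G|}{2K(K'+m)^m}.$$
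Since $m_d$ is nondecreasing, $\kappa_d\le2-\varepsilon_d<2$.

For general $\mu,\nu$, take $v=n+n^{2/3}$ in Lemma A.4. We have $\mathbb EL(\Pi_v)\ge\mathbb P(|\Pi_v|\ge n)\,\mathbb EL_n$, and the probability tends to $1$. This proves the bound on the mean. The almost sure bound follows from Lemma B.5 with $u=\varepsilon\sqrt n$ and the Borel–Cantelli lemma. ∎

### A.5 Test of independence

*Proof of Theorem 3.1.* By Proposition 2.3(a), $\sup_{H_0}\mathbb P(L_n>z)=\mathbb P(\ell_n>z)$ for every integer $z$. This proves the first assertion, and the expansion follows from Lemma B.3. Under $H_1$ the pairs with $Y_i=F(X_i)$ form a CM set, so $L_n$ stochastically dominates a $\mathrm{Bin}(n,\varepsilon)$ variable. Chernoff's bound for its lower tail gives the last assertion. ∎

## Appendix B: Auxiliary results

**Lemma B.1 (Rockafellar (1970), Theorem 24.8).** *A finite set of pairs is CM if and only if it lies in the graph of the subdifferential of a convex function. Equivalently, it has feasible potentials.*

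**Lemma B.2 (Young's rule and Greene's theorem; Sagan (2001), Greene (1974)).** *The algebra $\mathbb R[\mathfrak S_n]$ is the direct sum of minimal two-sided ideals indexed by the partitions $\lambda$ of $n$. Their dimensions are $(f^\lambda)^2$, where $f^\lambda$ counts the standard Young tableaux of shape $\lambda$. The irreducible module $\lambda$ occurs in the permutation module on the cosets of a Young subgroup with block sizes $\beta_1\ge\beta_2\ge\cdots$ if and only if $\lambda$ dominates $\beta$, that is, $\lambda_1+\dots+\lambda_r\ge\beta_1+\dots+\beta_r$ for all $r$. Moreover,*
$$\mathbb P\bigl(\ell^{(j)}_n\ge k\bigr)=\frac1{n!}\sum_{\lambda_1+\dots+\lambda_j\ge k}(f^\lambda)^2.$$

**Lemma B.3 (Romik (2015), Chapter 1; Baik, Deift and Johansson (1999)).** *For all $n$, $\mathbb E\ell_n\le2\sqrt n$. The variables $(\ell_n-2\sqrt n)/n^{1/6}$ converge in law to the GUE Tracy–Widom distribution.*

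**Lemma B.4 (Last and Penrose (2017), Theorems 4.4, 18.7 and 20.4).** *Let $\Pi$ be a Poisson process with finite diffuse intensity measure $\zeta$.*

- *Mecke formula: for measurable $F\ge0$, summing over $m$-tuples $G$ of distinct points of $\Pi$,*
$$\mathbb E\sum_GF(G,\Pi\setminus G)=\int\mathbb EF(G,\Pi)\,\zeta^{\otimes m}(dG).$$
- *Poincaré inequality: for square-integrable $F$,*
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\bigl(F(\Pi\cup\{\xi\})-F(\Pi)\bigr)^2\zeta(d\xi).$$
- *Harris inequality: increasing square-integrable functionals of $\Pi$ are nonnegatively correlated.*

For $F=L$, the Mecke formula identifies the Poincaré bound with the mean number of points common to all largest CM subsets. Hence $\operatorname{Var}L(\Pi)\le\mathbb EL(\Pi)$.

**Lemma B.5 (Boucheron, Lugosi and Massart (2000)).** *Let $Z$ be the largest size of a subfamily of $n$ independent variables having a given hereditary property. For $u>0$,*
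$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Bigl(-\frac{u^2}{2\mathbb EZ+2u/3}\Bigr).$$

**Lemma B.6 (Alexandrov's theorem; Villani (2009), Theorem 14.25).** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex. For almost every $x$ there is a positive semidefinite matrix $\nabla^2\Phi(x)$ with*
$$\sup_{y\in\partial\Phi(x+u)}\bigl|y-\nabla\Phi(x)-\nabla^2\Phi(x)u\bigr|=o(|u|).$$
*Moreover, $\int g(\nabla\Phi)\det \nabla^2\Phi\,dx\le\int g$ for every Borel function $g\ge0$.*

The last inequality is the area formula, applied on the set where $\nabla^2\Phi$ exists and is invertible. The map $\nabla\Phi$ is injective on that set.
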